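\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}

\newtheorem{result}{Main Result}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand\EXP{\mathbb{E}}
\newcommand\one{\mathbf{1}}
\newcommand\SZ{\mathsf{S}}
\newcommand\REG{\mathcal{R}}
\DeclareMathOperator\SPAN{span}
\DeclareMathOperator\sd{sd}

\begin{document}
\title{On learning restless bandits with scalable\\ polylogarithmic regret}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Known regret bounds for restless bandits with unknown controlled dynamics either grow as $\sqrt T$ in the horizon $T$ or grow exponentially in the number $n$ of arms. We show that both costs can be avoided at once. If the prior on the transition probabilities has bounded conditional densities and each arm mixes on its own, a posterior sampling algorithm has Bayesian regret $O(n^5\log^7(nT))$ with respect to the exactly optimal average-reward policy. The bound holds for every horizon and all rewards in $[0,1]$. It needs no gap, margin, indexability or joint mixing condition. It follows from a theorem for all Markov decision processes built from a few unknown distributions, in which the numbers of states and actions do not appear. The main step shows that a bound on the span of the bias already bounds the total curvature of the optimal average reward in each transition probability. The algorithm calls an exact planner. For a fixed number of states per arm and under further assumptions, we also give a polynomial-time algorithm whose regret with respect to the Whittle index policy is polynomial in $n$ and $\log T$. Regret of order $n\log^2T$ is unavoidable with respect to the optimal policy.
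\end{abstract}

\section{Introduction}

Many scheduling problems ask a controller to serve $m$ out of $n$ users, machines or channels, each of which keeps evolving whether or not it is served. Restless bandits (RBs)~\cite{whittle} are the standard model for them. Exact planning is PSPACE-hard~\cite{pt}, and the usual substitute is the Whittle index policy, which can be suboptimal even for large $n$~\cite{ww}.

When the dynamics must be learned, one can treat the RB as a single Markov decision process (MDP) and use a general algorithm~\cite{jaksch,ouyang}. The regret bound is then exponential in $n$. Akbarzadeh and Mahajan~\cite{am}, whose work is our starting point, asked for regret that scales well with $n$. Their Thompson sampling algorithm \texttt{RB-TSDE} has Bayesian regret $\tilde O(n^2\sqrt T/(1-\lambda^*))$ with respect to the Whittle index policy, with smaller powers of $n$ in special cases. Here $\lambda^*$ bounds the ergodicity coefficient of the joint chain, and $1/(1-\lambda^*)$ can itself be exponential in $n$ (Remark~\ref{rem:joint}). Bounds of order $\sqrt T$ that exploit product structure are also known for factored MDPs~\cite{osband,xu,tian,talebi} and rested bandits~\cite{ggk}. Wu et al.~\cite{wu} obtain sample complexity polynomial in $n$ from a generative model, up to an optimality gap that does not shrink with more data.

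The rate $\sqrt T$ is right for a worst-case instance or prior that may depend on $T$; see~\cite{goo} for the minimax analysis of posterior sampling. A Bayesian learner, however, has one fixed prior. For classical bandits with a smooth prior, Lai~\cite{lai} showed that the optimal Bayesian regret has order $\log^2T$, and Atsidakou et al.~\cite{atsidakou} proved finite-time versions. Their upper bounds integrate a gap-dependent bound over the prior.

This method does not scale to RBs. Gap-dependent bounds for MDPs~\cite{bk,jaksch,sj} involve all state-action pairs, or the smallest gap among all policies. An RB has exponentially many joint states, so its gaps can be exponentially small even when its parameters are random. Fast rates for large state spaces have been proved under margin or stability conditions~\cite{hu,duan}, which are assumed rather than derived. The logarithmic bounds of~\cite{tekin} concern uncontrolled arms and compare with the best fixed arms. To our knowledge, no previous bound for general controlled RBs is polynomial in both $n$ and $\log T$.

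\begin{table}[!t]
\centering
\caption{Regret bounds for RBs, for a fixed number of states per arm}
\label{tab}
\begin{tabular}{@{}lllll@{}}
\toprule
Result & Regret & Type & Benchmark & Condition on the joint chain\\
\midrule
\cite{ouyang} on the joint MDP & $\tilde O(e^{O(n)}\sqrt T)$ & Bayesian & optimal & bounded span\\
\cite{jaksch} on the joint MDP & $e^{O(n)}\log T/\text{gap}$ & frequentist & optimal & bounded diameter\\
\texttt{RB-TSDE}~\cite{am} & $\tilde O(n^2\sqrt T/(1-\lambda^*))$ & Bayesian & Whittle & ergodicity coefficient $\lambda^*$\\
Theorem~\ref{thm:rb} (smooth prior) & $O(n^5\log^7(nT))$ & Bayesian & optimal & none\\
Theorem~\ref{thm:whittle} (smooth prior) & $O(n^8\tau^2\log^7(n\tau T))$ & Bayesian & Whittle & priority policies mix in time $\tau$\\
\bottomrule
\end{tabular}
\end{table}

We prove such a bound (Table~\ref{tab}). The proof does not try to separate the optimal policy from its competitors. It shows instead that the optimal average reward has small total curvature in each transition probability, however large the state space is and however slowly the optimal policy mixes. At a typical parameter, the loss from an estimation error is therefore quadratic in that error. Squared errors add up to a polylogarithmic total.

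Several ingredients are borrowed. Doubling episodes come from~\cite{jaksch}. Several posterior draws per episode are used in~\cite{asmuth,agrawal} to obtain optimism. We use them to find an informative policy, an aim shared with information-directed sampling~\cite{russo}. The coupling in Lemma~\ref{lem:span} is in the spirit of~\cite{hong}. Passing from second differences to first differences through dyadic scales is a classical device~\cite{zygmund}.

Sec.~\ref{sec:model} gives the model and summarizes the results. Sec.~\ref{sec:alg} presents the algorithm and the theorems. Sec.~\ref{sec:analysis} contains the regret analysis, with the longer proofs in the Appendix. Sec.~\ref{sec:whittle} gives the polynomial-time algorithm. Sec.~\ref{sec:disc} discusses consequences and limitations, and Sec.~\ref{sec:concl} concludes.

\paragraph*{Notation}
We write $[n]=\{1,\dots,n\}$, $\SPAN(F)=\max F-\min F$, and $\nu(g)$ for the mean of $g$ under a distribution $\nu$. The squared Hellinger distance is $\mathsf H^2(p,p')=\sum_y(\sqrt{p(y)}-\sqrt{p'(y)})^2$. The relation $X\lesssim Y$ means $X\le CY$ for an absolute constant $C$. Powers of two may have negative exponents. Throughout, $T\ge2$.

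\section{Model, Problem Formulation and Results}\label{sec:model}

\subsection{Restless bandits}
Arm $i\in[n]$ has at most $\SZ$ states, where $\SZ\ge2$. It has actions $0$ (passive) and $1$ (active), transition probabilities $P^i(\cdot\,|\,s,a)$ and known rewards $r^i(s,a)\in[0,1]$. At each time the controller observes all arms and activates exactly $m$ of them, where $1\le m<n$. It collects the sum of the rewards of all arms, and the arms then move independently. Passive rewards may be zero, so both reward models of~\cite{am} are included.

\subsection{Priority policies and the Whittle index}
A total order on the pairs $(i,s)$ defines a \emph{priority policy}, which activates the $m$ arms whose current pairs rank highest. Consider a single arm with positive transition probabilities and charge $\lambda$ for each activation. The index of a state $s$ is the infimum of those $\lambda$ for which the passive action attains the maximum at $s$ in the average-reward optimality equation. For an indexable arm this is the Whittle index. The \emph{Whittle order} sorts the pairs $(i,s)$ by index, with ties broken by a fixed order, and its priority policy is the Whittle index policy.

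\subsection{The learning problem}
We call each distribution $P^i(\cdot\,|\,s,a)$ a \emph{row}. Some rows may be known. The others are listed as $\theta=(p_j)_{j\in[d]}$, where $1\le d\le 2n\SZ$. The parameter $\theta$ is drawn from a known prior with compact support $\Theta$, and the initial state is fixed. Let $J_\theta$ be the optimal average reward and $J^{\rm W}_\theta$ that of the Whittle index policy. If $R_t$ is the reward at time $t$, the two Bayesian regrets are
\[
\REG(T)=\EXP\Bigl[TJ_\theta-\sum_{t=1}^TR_t\Bigr],\qquad
\REG^{\rm W}(T)=\EXP\Bigl[TJ^{\rm W}_\theta-\sum_{t=1}^TR_t\Bigr].
\]
The second is the one studied in~\cite{am}. Clearly $\REG^{\rm W}(T)\le\REG(T)$.

\subsection{The main results}
\begin{result}
For a smooth prior and individually mixing arms, a posterior sampling algorithm has $\REG(T)=O(n^5\log^7(nT))$. For some such priors, every algorithm has $\REG(T)=\Omega(n\log^2T)$.
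\end{result}
\begin{result}
For a fixed number of states per arm, positive transition probabilities, an independent smooth prior, and priority policies that mix in time $\tau$, a polynomial-time algorithm has $\REG^{\rm W}(T)=O(n^8\tau^2\log^7(n\tau T))$.
\end{result}
The precise statements are Theorems~\ref{thm:general}--\ref{thm:lower}.

\section{Learning Algorithm}\label{sec:alg}

\subsection{Assumptions on the unknown parameters}
Each unknown row $p_j$ is a distribution on a known set of at most $\SZ$ outcomes. Fix a reference outcome $o_j$. The \emph{coordinates} of $\theta$ are the numbers $p_j(y)$ with $y\ne o_j$, indexed by $k=(j,y)$.

\begin{assumption}[Smooth prior]\label{as:prior}
For every $k$, the conditional law of coordinate $k$ given the other coordinates has a density bounded by some $L_k$. The bound $L_k$ may depend on the other coordinates, and $\EXP[L_k]\le L$, where $L\ge1$.
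\end{assumption}

\begin{assumption}[Each arm mixes]\label{as:arm}
There is $\varepsilon>0$ such that $\sum_y\min\{P^i(y|s,a),P^i(y|s',a)\}\ge\varepsilon$ for all $\theta\in\Theta$ and all $i,s,s',a$.
\end{assumption}

The prior may be correlated across rows and arms, and its density need not be continuous. Independent uniform Dirichlet rows satisfy Assumption~\ref{as:prior} with $L=\SZ-1$. If each arm is then conditioned on Assumption~\ref{as:arm} with $\varepsilon=1/(4\SZ^2)$, an event of probability at least $1/2$, both assumptions hold with $L=2\SZ$.

\begin{remark}\label{rem:joint}
Take two-state arms that keep their state with probability $3/4$ under both actions. Assumption~\ref{as:arm} holds with $\varepsilon=1/2$. The joint transition laws from the two constant states overlap by at most $(\sqrt3/2)^n$, so $1/(1-\lambda^*)$ is exponential in $n$.
\end{remark}

\subsection{A general model}
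Consider a finite MDP with state-action pairs $z=(s,a)$ and a known reward $r(z)$. Each pair \emph{uses} a known subset of the $d$ unknown rows, and $\one_j(z)$ indicates that $z$ uses row $j$. Each used row produces an independent outcome $Y_j\sim p_j$, which the learner observes. The next state is drawn from a known law given $z$ and these outcomes. An RB is of this form, with $s$ the joint state.

A \emph{bonus} is a function $\beta=\sum_jw_j^2\one_j$ with $w\in[0,1]^d$. For a function $F$ of the state, $P_\theta F(z)$ denotes its expected value at the next state.

\begin{assumption}[Bounded span]\label{as:span}
There is $B\ge1$ such that $0\le r\le B$ and, for every $\theta\in\Theta$ and every bonus $\beta$, the equation
\begin{equation}\label{eq:acoe}
J^\beta_\theta+V^\beta_\theta(s)=\max_a\,[\,r+\beta+P_\theta V^\beta_\theta\,](s,a)
\end{equation}
has a solution with $J^\beta_\theta$ constant and $0\le V^\beta_\theta\le B$.
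\end{assumption}
We drop the superscript when $\beta=0$.

\begin{lemma}\label{lem:span}
An RB that satisfies Assumption~\ref{as:arm} satisfies Assumption~\ref{as:span} with $B=2n/\varepsilon$.
\end{lemma}
The proof is in Appendix~\ref{app:coupling}.

\subsection{The \texttt{IPS} algorithm}
The algorithm, \emph{informative posterior sampling} (\texttt{IPS}), runs in episodes until time $T$. Each episode has four steps.
\begin{enumerate}
\item Let $N_j$ be the number of past observations of row $j$. Form the bonus $\beta$ with
\[
w_j^2=\min\bigl\{1,\;2(\SZ+3)\log(2dT)/N_j\bigr\}\qquad(w_j=1\text{ if }N_j=0).
\]
\item Draw $T$ independent parameters from the posterior.
\item Let $\tilde\theta$ be a draw that maximizes the score $\mathcal I(\theta')=J^\beta_{\theta'}-J_{\theta'}$.
\item Play actions that attain the maximum in~\eqref{eq:acoe} for $\tilde\theta$ and $\beta$. End the episode once some row $j$ has been observed $\max\{1,N_j\}$ times in it.
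\end{enumerate}
The bonus has order $1/N_j$, the square of the usual exploration bonus. The score is large when a near-optimal policy of the drawn model uses poorly known rows. The algorithm does not use $B$, $L$ or $\varepsilon$.

\subsection{Regret bounds}
Let $\Lambda=\log(2BdT)$.

\begin{theorem}\label{thm:general}
In the general model, under Assumptions~\ref{as:prior} and~\ref{as:span}, \texttt{IPS} satisfies
\[
\REG(T)\lesssim L\,B^2d^3\SZ^2\Lambda^7 .
\]
\end{theorem}
The proof is in Sec.~\ref{sec:final}. With Lemma~\ref{lem:span} and $d\le2n\SZ$, it gives the following.

\begin{theorem}\label{thm:rb}
For an RB under Assumptions~\ref{as:prior} and~\ref{as:arm}, with any budget $m$ and any rewards in $[0,1]$, \texttt{IPS} satisfies
\[
\REG(T)\lesssim \frac{L\,(n\SZ)^5}{\varepsilon^2}\,\log^7\frac{n\SZ T}{\varepsilon}.
\]
\end{theorem}

To avoid exact planning we assume more.

\begin{assumption}\label{as:index}
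There are $n\ge4$ arms with $\SZ$ states each, and all rows are unknown. The arms are independent under the prior, and the coordinates of each arm have a joint density bounded by $K$. For every $\theta\in\Theta$:
(a) all transition probabilities of all arms are at least $\varepsilon$;
(b) under every priority policy, the laws of the joint state after $\tau$ steps from any two initial states are within total variation distance $1/2$.
\end{assumption}

\begin{theorem}\label{thm:whittle}
Fix $\SZ$, $K$ and $\varepsilon$. Under Assumption~\ref{as:index}, there is an algorithm that uses $\mathrm{poly}(n,\tau,T)$ arithmetic operations and posterior draws and satisfies
\[
\REG^{\rm W}(T)=O\bigl(n^8\tau^2\log^7(n\tau T)\bigr).
\]
If $\min\{m,n-m\}$ is bounded, then (b) follows from (a) with $\tau=O(\log n)$.
\end{theorem}
The proof is in Sec.~\ref{sec:whittle}.

\begin{theorem}\label{thm:lower}
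For every $n\ge2$ there is an RB with $\SZ=2$ and $m=1$, and a prior satisfying Assumptions~\ref{as:prior} and~\ref{as:arm} with $L=2$ and $\varepsilon=1/4$, such that every algorithm has $\REG(T)\gtrsim n\log^2T$ for all $T\ge2(4n)^8$.
\end{theorem}
This is a finite-time form of Lai's lower bound~\cite{lai}, transferred to RBs. The proof is in Appendix~\ref{app:lower}.

\section{Regret Analysis}\label{sec:analysis}

\subsection{Bellman gaps and nearly stationary distributions}
We regard a function of $s$ also as a function of $z=(s,a)$. Define the gaps
\[
G^\beta_\theta=J^\beta_\theta+V^\beta_\theta-r-\beta-P_\theta V^\beta_\theta .
\]
Let $\sd_\theta F(z)$ be the standard deviation of $F$ at the next state. For a distribution $\nu$ on pairs, set
\[
\|F\|_{\nu,\theta}=\sqrt{\nu\bigl((\sd_\theta F)^2\bigr)},\qquad
\gamma_\theta(\nu)=\sup_{\SPAN(F)\le1}|\nu(F-P_\theta F)|,\qquad
\eta_\theta(\nu)=\nu(G_\theta)+B\gamma_\theta(\nu).
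\]
The first is a seminorm in $F$. The second vanishes exactly when $\nu$ is stationary. The third measures how far $\nu$ is from being both stationary and optimal.

Proposition~\ref{prop:curv} and Lemmas~\ref{lem:kappa} and~\ref{lem:episode} below use Assumption~\ref{as:span} only through the following properties, which hold for all $\theta\in\Theta$.
\begin{itemize}
\item[(P1)] For every bonus, $0\le V^\beta_\theta\le B$ and $G^\beta_\theta\ge0$.
\item[(P2)] There is a distribution $\mu_\theta$ on pairs with $\eta_\theta(\mu_\theta)=0$.
\end{itemize}
For (P2), take a stationary distribution of a maximizing policy in~\eqref{eq:acoe} with $\beta=0$. Then $J_\theta=\mu_\theta(r)\le B$, so $G_\theta\le2B$. The sets of valid choices are compact and have closed graphs, so we fix Borel selections of these objects. By telescoping,
\begin{equation}\label{eq:decomp}
\REG(T)\le B+\EXP\sum_{t=1}^TG_\theta(z_t),
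\end{equation}
where $z_t$ is the pair played at time $t$.

\subsection{Curvature of the optimal average reward}
Fix a coordinate $k=(j,y)$ and the values of all other coordinates. Let $\theta_x$ be the parameter whose $k$th coordinate is $x$, and abbreviate the subscript $\theta_x$ to $x$. Given $U\in(0,1]$ and $\rho>0$, call a finite set $\Omega$ of values of $x$ \emph{admissible} if
\begin{itemize}
\item it lies in an interval of length $U$, and its points are at least $1/T$ apart;
\item for each $x\in\Omega$, the parameter $\theta_x$ lies in $\Theta$ and has $p_j(y)\ge U$, $p_j(o_j)\ge U$ and $\mu_x(\one_j)\le\rho$.
\end{itemize}
We allow arbitrary holes in $\Omega$, because the rate at which an optimal policy uses a row may vary irregularly with $x$.

Put $f=\sqrt{2\rho/U}$. For $x\neq x'$ and $x^-<x<x^+$ in $\Omega$, define
\begin{align}
\sigma(x,x')&=\frac{J_{x'}-J_x}{x'-x},\notag\\
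\Delta(x,x')&=\sup_{\nu:\ \nu(\one_j)\le\rho}\Bigl\{\|V_{x'}-V_x\|_{\nu,x}-A\sqrt{B\eta_x(\nu)}\Bigr\},\label{eq:Delta}\\
Z(x^-,x,x^+)&=\sigma(x,x^+)-\sigma(x^-,x)+2f\Delta(x,x^+)+2f\Delta(x,x^-).\notag
\end{align}
Here $A$ is an absolute constant, fixed in Appendix~\ref{app:curv}. Taking $\nu=\mu_x$ shows that $\Delta\ge0$.

\begin{proposition}\label{prop:curv}
Let $\Omega=\{x_1<\dots<x_N\}$ be admissible. For all $x^-<x<x^+$ in $\Omega$,
\begin{equation}\label{eq:Zdom}
\sum_{\pm}\Bigl[\frac{\mu_x(G_{x^\pm})}{|x^\pm-x|}+f\Delta(x,x^\pm)\Bigr]\le Z(x^-,x,x^+).
\end{equation}
In particular $Z\ge0$. Moreover,
\begin{equation}\label{eq:Zsum}
\sum_{l=2}^{N-1}Z(x_{l-1},x_l,x_{l+1})\lesssim B\rho\Lambda^2 .
\end{equation}
\end{proposition}
The proof is in Appendix~\ref{app:curv}. The two bounds imply that the slopes of $J$ along $\Omega$ have total variation $O(B\rho\Lambda^2)$. Up to the factor $\Lambda^2$, this is the bound one would have if $J$ were convex and $B\rho$-Lipschitz.

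\subsection{A condition number and its mean}
Fix $k=(j,y)$ and powers of two
\begin{equation}\label{eq:ranges}
a\in[1/T,\,12d],\qquad\rho\in[1/(dT),\,8BT].
\end{equation}
Given the other coordinates, $x=p_j(y)$ ranges over $[0,b]$, where $b=p_j(y)+p_j(o_j)$ is fixed. For each power of two $U\in[1/T,1]$, call the interval $[U,2U)\cap[0,b/2)$ and its image under $x\mapsto b-x$ the \emph{shells} of level $U$. There are $O(\Lambda)$ shells. They are disjoint and cover $[0,b]$ except for a set of length at most $4/T$.

Let $\theta=\theta_x\in\Theta$ have $\mu_\theta(\one_j)\le\rho$. If $x$ lies in a shell, let $\Omega$ consist of all $x'\in x+a\mathbb Z$ in that shell with $\theta_{x'}\in\Theta$ and $\mu_{x'}(\one_j)\le\rho$. This set is admissible. Call $\theta$ \emph{regular} for $(k,a,\rho)$ if $x$ lies in a shell and has nearest neighbors $x^-<x<x^+$ in $\Omega$. Put
\[
\kappa_{k,a,\rho}(\theta)=
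\begin{cases}
\dfrac{Z(x^-,x,x^+)}{a\rho}+\dfrac BU&\text{if $\theta$ is regular},\\[2mm]
B/a&\text{otherwise}.
\end{cases}
\]
Set $\kappa_{k,a,\rho}(\theta)=0$ if $\theta\notin\Theta$ or $\mu_\theta(\one_j)>\rho$. Finally, let
\[
\kappa(\theta)=B+\sum_{k,a,\rho}\kappa_{k,a,\rho}(\theta).
\]
This number does not depend on the learner's data.

\begin{lemma}\label{lem:kappa}
On every line in the direction of coordinate $k$, $\int\kappa_{k,a,\rho}(\theta_x)\,dx\lesssim B\Lambda^3$. Hence, under Assumption~\ref{as:prior}, $\EXP[\kappa(\theta)]\lesssim LBd\SZ\Lambda^5$.
\end{lemma}
\begin{proof}
Fix a shell and a residue class modulo $a$. These determine $\Omega$, which has at most two irregular points and at most $U/a$ regular points. By~\eqref{eq:Zsum}, the sum of $\kappa_{k,a,\rho}$ over $\Omega$ is $O(B\Lambda^2/a)$. Integrating over the residue in $[0,a)$ gives $O(B\Lambda^2)$ per shell. Points outside the shells contribute at most $4B/(aT)\le4B$. This proves the first claim. It gives $\EXP[\kappa_{k,a,\rho}]\lesssim LB\Lambda^3$, and there are $O(d\SZ\Lambda^2)$ triples $(k,a,\rho)$.
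\end{proof}

\subsection{Regret in one episode}
\begin{lemma}\label{lem:episode}
Let $\beta$ be a bonus with $w_j^2\ge1/T$ for all $j$. Let $\theta=(p_j)$ and $\tilde\theta=(\tilde p_j)$ in $\Theta$ satisfy
\[
\mathsf H^2(p_j,\tilde p_j)\le2w_j^2\ \text{ for all }j,\qquad \mathcal I(\tilde\theta)\ge\mathcal I(\theta)-1/T .
\]
Let $\mu$ be a distribution on pairs with $\mu(G^\beta_{\tilde\theta})\le1/T$ and $\gamma_\theta(\mu)\le1/\ell$ for some $\ell\in[1,T]$. Then
\[
\mu(G_\theta)\lesssim Bd\,\kappa(\theta)\bigl(1/\ell+\mu(\beta)\bigr).
\]
\end{lemma}
The proof is in Appendix~\ref{app:episode}. The right side involves the squared widths $w_j^2$. The usual analysis has $w_j$ in their place, which is what produces $\sqrt T$.

\subsection{Obtaining the final bound}\label{sec:final}
\begin{proof}[Proof of Theorem~\ref{thm:general}]
\emph{Counting.} Every completed episode doubles some count or raises it from zero, so there are $O(d\Lambda)$ episodes. When row $j$ is observed for the $l$th time, the current episode has $\max\{1,N_j\}\ge l/2$, so $w_j^2\lesssim\SZ\Lambda/l$. If $\beta_t$ is the bonus in force at time $t$, then on every path
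\begin{equation}\label{eq:count}
\sum_{t=1}^T\beta_t(z_t)\lesssim d\SZ\Lambda^2 .
\end{equation}

\emph{Good episodes.} Let $\hat p_j$ be the empirical law of row $j$. Define the confidence set
\[
\mathcal C=\bigl\{\theta':\ \mathsf H^2(\hat p_j,p'_j)\le(\SZ+3)\log(2dT)/N_j\ \text{ whenever }N_j\ge1\bigr\}.
\]
For $N$ independent draws from $p$, the event $\mathrm{KL}(\hat p\|p)>u$ has probability at most $(N+1)^{\SZ}e^{-Nu}$~\cite[Thm.~11.2.1]{cover}. Also $\mathsf H^2\le\mathrm{KL}$. Generate the outcomes of each row in advance and take a union bound over $j$ and $N\le T$. With probability at least $1-T^{-2}$, the true $\theta$ is in $\mathcal C$ at all times. Any two members of $\mathcal C$ satisfy the Hellinger condition of Lemma~\ref{lem:episode}.

Call an episode \emph{good} if, at its start, $\theta$ and all draws are in $\mathcal C$ and $\mathcal I(\tilde\theta)\ge\mathcal I(\theta)$. Given the history, $\theta$ and the $T$ draws are independent and identically distributed, while $\mathcal C$ and the function $\mathcal I$ are fixed. So each draw is outside $\mathcal C$ with the same probability as $\theta$, and $\theta$ has the strictly largest score with probability at most $1/(T+1)$. For each $e$, the probability that the $e$th episode occurs and is not good is therefore $O(1/T)$. Since $G_\theta\le2B$, such episodes contribute $O(Bd\Lambda)$ to~\eqref{eq:decomp}.

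\emph{Summation.} For a good episode, condition on $\theta$, the history at its start, and the draws. Let $\ell$ be its expected length, and let $\ell\mu(z)$ be its expected number of visits to $z$. By optional stopping, $\ell\mu(F-P_\theta F)$ is the expected difference between the values of $F$ at the start and at the end of the episode. Hence $\gamma_\theta(\mu)\le1/\ell$. Step~4 of the algorithm gives $\mu(G^\beta_{\tilde\theta})=0$. By Lemma~\ref{lem:episode}, the expected sum of gaps in the episode is
\[
\ell\mu(G_\theta)\lesssim Bd\,\kappa(\theta)\bigl(1+\ell\mu(\beta)\bigr).
\]
Sum over the episodes, take the expectation given $\theta$, and use~\eqref{eq:count}. This yields
\begin{equation}\label{eq:final}
\EXP\sum_{t=1}^TG_\theta(z_t)\lesssim Bd^2\SZ\Lambda^2\,\EXP[\kappa(\theta)].
\end{equation}
Lemma~\ref{lem:kappa} and~\eqref{eq:decomp} complete the proof.
\end{proof}

\section{Competing with the Whittle Index Policy in Polynomial Time}\label{sec:whittle}

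This section proves Theorem~\ref{thm:whittle}. Constants in $O(\cdot)$ may depend on $\SZ$, $K$ and $\varepsilon$. We set $B=4n\tau$. Assumption~\ref{as:prior} holds with $L=K$.

Learning the whole Whittle order would be too expensive. A near tie of size $\delta$ can have probability of order $\delta$ and take $\delta^{-2}$ samples to resolve. Two independent near ties, however, have probability $O(\delta^2)$. We therefore explore only until the order is known outside two arms, and let \texttt{IPS} choose among the remaining orders.

\subsection{The algorithm}
Call a pair of arms \emph{unresolved} if the Whittle order of their $2\SZ$ states is not constant over those parameters of the two arms that satisfy the constraints of $\mathcal C$ and have all entries at least $\varepsilon$.

\emph{Phase 1.} Activate uniformly random sets of $m$ arms until no two unresolved pairs are disjoint. At that time some two arms $i,i'$ meet every unresolved pair. Let $\Pi$ be the set of total orders that agree with the resolved orders of all pairs of the other arms. If $\theta\in\mathcal C$, then $\Pi$ equals $\Pi_{ii'}(\theta)$, the set of orders that agree with the true Whittle order outside arms $i$ and $i'$. This set contains the Whittle order and has at most $(n\SZ)^{2\SZ}$ members. If the constraints are infeasible or the resolved orders are inconsistent, let $\Pi$ consist of one arbitrary order.

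\emph{Phase 2.} Run \texttt{IPS} with
\[
J^\beta_{\theta'}=\max_{\pi\in\Pi}J^\beta_{\theta'}(\pi),
\]
where $J^\beta_{\theta'}(\pi)$ is the average of $r+\beta$ under the priority policy $\pi$ in model $\theta'$. For every draw and every $\pi\in\Pi$, estimate this average by simulation, with and without the bonus. Use accuracy $1/(8T)$ and total failure probability $1/T$ per episode. Choose $\tilde\theta$ by the estimated score. Throughout the episode, play the order with the largest estimate of $J^\beta_{\tilde\theta}(\pi)$.

\subsection{Proof of Theorem~\ref{thm:whittle}}
\emph{Algebraic facts and running time.} The index of a state is defined by a first-order formula over the reals whose size depends only on $\SZ$. By quantifier elimination~\cite{bpr}, the order of the states of two arms is determined by the signs of $O(1)$ polynomials of degree $O(1)$ in their coordinates. The coefficients depend on the known rewards. Let $Q_{ii'}$ be the product of those polynomials that are not identically zero. The order is constant on every connected set on which $Q_{ii'}$ does not vanish. Along any line, the order changes $O(1)$ times.

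Quantifier elimination also tests whether a pair is unresolved in $O(1)$ operations. Assumption~\ref{as:index}(b) and Hoeffding's inequality show that each simulation takes $\mathrm{poly}(n,\tau,T)$ steps. This proves the claim about running time.

\emph{Phase 1.} At each time $t\ge2$, given all earlier states and actions, each row is used with probability at least $\varepsilon/n$. Let $t\ge Cn\Lambda$ for a large constant $C$. By a Chernoff bound, all counts are at least $\varepsilon t/(4n)$, except with probability $T^{-2}$. The parameter set of each pair of arms is convex, and it then has diameter at most $\delta_t=O(\sqrt{n\Lambda/t})$. If $\theta\in\mathcal C$ and $\{i,i'\}$ is unresolved, the true parameter of this pair is within $\delta_t$ of the zero set of $Q_{ii'}$.

We use Wongkew's theorem~\cite{wongkew}: the points of the unit cube within distance $\delta$ of the zero set of a nonzero polynomial have volume at most $C'\delta$, where $C'$ depends only on the degree and the dimension. So each pair is this close to its zero set with probability $O(\delta_t)$. These events are independent for disjoint pairs. Phase~1 therefore continues at time $t$ with probability $O(n^4\delta_t^2+T^{-2})$. Its expected length is $O(n^5\Lambda^2)$, and its regret is $O(n^6\Lambda^2)$.

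\emph{Phase 2.} For a fixed set $\Pi$, consider the general model with states $(s,\pi)$, $\pi\in\Pi$. It has a single action, which follows $\pi$ and leaves $\pi$ unchanged. Let $V^\beta_\theta(\cdot,\pi)$ be the bias of $\pi$, shifted to have minimum zero. Its span is at most $\sum_{t\ge0}2n\,2^{-\lfloor t/\tau\rfloor}=B$. With $J^\beta_\theta$ as above, the gap at $(s,\pi)$ is $J^\beta_\theta-J^\beta_\theta(\pi)\ge0$, so (P1) holds. The stationary law of a best order gives (P2). Let $\kappa^\Pi$ be the resulting condition number.

The argument of Sec.~\ref{sec:final} now applies. The tolerances $1/T$ in Lemma~\ref{lem:episode} cover the simulation errors. The order changes only between episodes, so the term $B$ in~\eqref{eq:decomp} is paid once per episode. The event that $\theta\notin\mathcal C$ at the end of Phase~1 costs at most $n/T$. Outside this event, $J^{\rm W}_\theta\le\max_{\pi\in\Pi}J_\theta(\pi)$ and $\Pi=\Pi_{ii'}(\theta)$ for some $i,i'$. As in~\eqref{eq:final}, the regret of Phase~2 is at most
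\[
O(Bd^2\Lambda^2)\sum_{i<i'}\EXP\bigl[\kappa^{\Pi_{ii'}(\theta)}(\theta)\bigr].
\]
Along a coordinate line only one arm varies, and it belongs to $n-1$ pairs. So $\Pi_{ii'}(\theta)$ takes $O(n)$ values on that line. Apply the line integral in Lemma~\ref{lem:kappa} to each of these values. Each expectation above is then $O(nBd\Lambda^5)$. The total is $O(n^3B^2d^3\Lambda^7)=O(n^8\tau^2\Lambda^7)$.

The last statement of the theorem is proved in Appendix~\ref{app:coupling}.\hfill$\square$

\section{Discussion}\label{sec:disc}

\subsection{Other models}
Lemma~\ref{lem:span} uses nothing about the constraint on the joint action except that it does not depend on the state. Theorem~\ref{thm:general} therefore covers weakly coupled MDPs with several actions per arm and several such constraints. It also covers factored MDPs with $n$ factors, known structure, known rewards in $[0,1]$ and diameter at most $D$ on $\Theta$. There $d$ is the total number of rows in the conditional probability tables, and one may take $B=(n+1)D$.

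\subsection{Guarantees for individual instances}
The gaps in~\eqref{eq:decomp} are nonnegative. By Markov's inequality, for all $\theta$ outside a set of prior probability $\delta$, the expected regret given $\theta$ is at most $1/\delta$ times the bound of Theorem~\ref{thm:general}. Once $T$ exceeds a polynomial in $n$, the instances on which \texttt{IPS} has regret of order $\sqrt T$ thus have small prior probability.

\subsection{Limitations}
The powers of $n$ and $\log T$ in Theorems~\ref{thm:rb} and~\ref{thm:lower} do not match, and we do not know the optimal ones. Our bounds are smaller than bounds of order $\sqrt T$ only beyond a horizon polynomial in $n$. The algorithm of Theorem~\ref{thm:rb} solves joint MDPs exactly. The algorithm of Theorem~\ref{thm:whittle} avoids this, but its running time is polynomial only for fixed $\SZ$, and it assumes mixing of all priority policies. We make no claim that \texttt{RB-TSDE} itself has polylogarithmic regret.

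\section{Conclusion}\label{sec:concl}
Under a smooth prior, restless bandits with individually mixing arms can be learned with regret polynomial in the number of arms and in $\log T$, relative to the optimal policy. The reason is that a bounded bias span limits the curvature of the optimal average reward, whatever the size of the state space. The same fact gives a polynomial-time algorithm that competes with the Whittle index policy at a polylogarithmic rate. It remains open whether regret $n\,\mathrm{polylog}(nT)$ is attainable.

\appendices

\section{Coupling arguments}\label{app:coupling}

\begin{proof}[Proof of Lemma~\ref{lem:span}]
With a bonus, each arm has rewards in $[0,2]$. Fix a discount factor $\alpha<1$, let $W$ be the optimal discounted value, and take joint states $s,s'$. A controller started at $s'$ can simulate an optimally controlled copy started at $s$ and apply the copy's actions. After each real transition, it draws the copy's transition from a maximal coupling, independently for each arm.

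An arm that agrees with its copy keeps agreeing. An arm that disagrees meets its copy with probability at least $\varepsilon$ per step. The expected number of disagreements, summed over arms and time, is at most $n/\varepsilon$. Hence $W(s)-W(s')\le2n/\varepsilon$. As $\alpha\uparrow1$, the functions $W-\min W$ and the numbers $(1-\alpha)\min W$ converge along a subsequence. The limit of the discounted Bellman equation is~\eqref{eq:acoe}.
\end{proof}

\begin{proof}[Proof of the last statement of Theorem~\ref{thm:whittle}]
Let $m'=\min\{m,n-m\}$. Run two copies of the system under the same priority policy, with an independent maximal coupling for each arm. At most $2m'$ arms receive different actions in the two copies. An arm with equal states and equal actions stays equal. Every other arm is equal after the step with probability at least $\varepsilon$. So the number $X_t$ of unequal arms satisfies $\EXP X_{t+1}\le(1-\varepsilon)(\EXP X_t+2m')$.

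After $\lceil\varepsilon^{-1}\log n\rceil$ steps, $\EXP X_t\le1+2m'/\varepsilon$. With probability at least $1/2$ we then have $X_t\le2+4m'/\varepsilon$. In that case the copies merge in the next step with probability at least $\varepsilon^{2+6m'/\varepsilon}$. A number of repetitions depending only on $m'$ and $\varepsilon$ makes the merging probability at least $1/2$.
\end{proof}

\section{Preliminary results}\label{app:prelim}
In this appendix $\theta$ is fixed and omitted from the notation. We write $I$ for the identity operator.

\begin{lemma}\label{lem:drift}
Let $\SPAN(F)\le H$, where $H>0$. Let $\phi,e,\chi$ be nonnegative functions of $z$ with
\[
(I-P)F+\phi\le e+\chi\sd F .
\]
Then every distribution $\nu$ satisfies
\[
\nu(\phi)+\|F\|_\nu^2/H\lesssim\nu(e)+H\bigl(\gamma(\nu)+\nu(\chi^2)\bigr).
\]
\end{lemma}
\begin{proof}
Shift $F$ so that $0\le F\le H$. Then $\nu(P(F^2))\le\nu(F^2)+H^2\gamma(\nu)$, and
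\[
F^2-(PF)^2=(F+PF)(F-PF)\le2H(e+\chi\sd F).
\]
Since $(\sd F)^2=P(F^2)-(PF)^2$, the Cauchy--Schwarz inequality gives
\[
\|F\|_\nu^2\le H^2\gamma(\nu)+2H\nu(e)+2H\sqrt{\nu(\chi^2)}\,\|F\|_\nu .
\]
Solving this inequality bounds $\|F\|^2_\nu/H$. Integrating the hypothesis gives $\nu(\phi)\le H\gamma(\nu)+\nu(e)+\sqrt{\nu(\chi^2)}\|F\|_\nu$. The last term is at most $H\nu(\chi^2)+\|F\|_\nu^2/H$.
\end{proof}

The kernel $P$ is affine in each row. Its derivative in coordinate $k=(j,y)$ is
\[
\dot P_kF(z)=\one_j(z)\bigl(\EXP[F(s_+)\mid z,Y_j=y]-\EXP[F(s_+)\mid z,Y_j=o_j]\bigr),
\]
where $s_+$ is the next state. It does not depend on $p_j$.

\begin{lemma}\label{lem:pert}
(a) We have $|\dot P_kF|\le\one_j\SPAN(F)$. If $p_j(y),p_j(o_j)\ge U$ and $\nu(\one_j)\le\rho$, then $\nu(|\dot P_kF|)\le\sqrt{2\rho/U}\,\|F\|_\nu$.

(b) Let $\tilde\theta$ have kernel $\tilde P$, and suppose $\mathsf H^2(p_j,\tilde p_j)\le2w_j^2$ for all $j$. Let $\beta=\sum_jw_j^2\one_j$, and let $c_k=\tilde p_j(y)-p_j(y)$ for $k=(j,y)$. Then $\|\tilde p_j-p_j\|_1\le3w_j$, and
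\begin{align}
|(\tilde P-P)F|&\le3\sqrt\beta\,\sd F+2\beta\SPAN(F),\label{eq:first}\\
\Bigl|\Bigl(\tilde P-P-\sum_kc_k\dot P_k\Bigr)F\Bigr|&\le5d\beta\SPAN(F).\label{eq:second}
\end{align}
\end{lemma}
\begin{proof}
(a) The first bound is immediate. If $z$ uses row $j$, then $\dot P_kF(z)$ is the covariance of $F(s_+)$ with $\one\{Y_j=y\}/p_j(y)-\one\{Y_j=o_j\}/p_j(o_j)$. This variable has mean zero and variance at most $2/U$. So $|\dot P_kF|\le\one_j\sqrt{2/U}\sd F$. Now apply Cauchy--Schwarz under $\nu$.

(b) The first claim follows from $\|p-p'\|_1\le2\mathsf H(p,p')$. The squared Hellinger distance is subadditive over products and does not increase under a Markov kernel. So the laws $p=P(\cdot|z)$ and $\tilde p=\tilde P(\cdot|z)$ have $\mathsf H^2(p,\tilde p)\le2\beta(z)$. Sum $F-PF(z)$ against
\[
\tilde p-p=2\sqrt p\,(\sqrt{\tilde p}-\sqrt p)+(\sqrt{\tilde p}-\sqrt p)^2
\]
and apply Cauchy--Schwarz to the first term. This gives~\eqref{eq:first}.

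For~\eqref{eq:second}, change the rows in the product law of the outcomes one at a time, and do so again within each resulting term. The remainder after the linear terms is a sum over pairs $j<j'$ of used rows. Each summand has total mass zero and $\ell_1$ norm $\|\tilde p_j-p_j\|_1\|\tilde p_{j'}-p_{j'}\|_1$. These norms add up to at most $\frac12(3\sum_jw_j\one_j)^2\le5d\beta$.
\end{proof}

\section{Proof of Proposition~\ref{prop:curv}}\label{app:curv}

In Steps 1 and 2, fix a center $x\in\Omega$ and a distribution $\nu$ with $\nu(\one_j)\le\rho$. Write $P=P_x$, $\dot P=\dot P_k$, $\|\cdot\|=\|\cdot\|_{\nu,x}$ and $\eta=\eta_x(\nu)$.

\subsubsection*{Step 1: basic inequalities}
For $x'\in\Omega\setminus\{x\}$, let $g=|x'-x|$ and $D=V_{x'}-V_x$. Since $P_{x'}=P+(x'-x)\dot P$,
\begin{equation}\label{eq:id}
\frac{G_{x'}-G_x}{g}=\pm\sigma(x,x')+(I-P)\frac Dg\mp\dot P(V_x+D),
\end{equation}
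with the upper signs when $x'>x$. Integrating against $\mu_x$ gives $\pm\sigma(x,x')\ge-B\rho$. Exchanging $x$ and $x'$ then gives
\begin{equation}\label{eq:slope}
|\sigma(x,x')|\le B\rho .
\end{equation}
Now~\eqref{eq:id} and $G_{x'}\ge0$ imply $(I-P)(-D/g)\le G_x/g+B\rho+B\one_j$. For any $0<u\le g$, Lemma~\ref{lem:drift} with $H=2B/u$ gives
\begin{equation}\label{eq:top}
\|D/g\|^2\lesssim\frac Bu\Bigl(B\rho+\frac\eta u\Bigr).
\end{equation}

Next take $x^-<x<x^+$, with distances $g_\pm$ and differences $D_\pm$. Add the two instances of~\eqref{eq:id}. The terms $\dot PV_x$ cancel. Integrating against $\nu$ and using Lemma~\ref{lem:pert}(a),
\begin{equation}\label{eq:two}
\sum_\pm\frac{\nu(G_{x^\pm})}{g_\pm}\le\sigma(x,x^+)-\sigma(x^-,x)+\sum_\pm\Bigl(\frac{2\eta}{g_\pm}+f\|D_\pm\|\Bigr).
\end{equation}
For $\nu=\mu_x$ we have $\eta=0$ and $\|D_\pm\|\le\Delta(x,x^\pm)$, which proves~\eqref{eq:Zdom}. For general $\nu$ and $0<u\le\min g_\pm$, combine~\eqref{eq:two} with~\eqref{eq:Delta} and the inequality $4fA\sqrt{B\eta}\le2\eta/u+2A^2f^2Bu$. The result is
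\begin{equation}\label{eq:two2}
\sum_\pm\Bigl(\frac{\nu(G_{x^\pm})}{g_\pm}+f\|D_\pm\|\Bigr)\le Z(x^-,x,x^+)+\frac{6\eta}u+2A^2f^2Bu .
\end{equation}

\subsubsection*{Step 2: bounding $\Delta$ by $Z$ at larger scales}
For $u>0$, let $x_u^-$ and $x_u^+$ be the nearest points of $\Omega$ at distance at least $u$ to the left and to the right of $x$. Put $Z(x,u)=Z(x_u^-,x,x_u^+)$ if both exist, and $Z(x,u)=B\rho$ otherwise.

Fix $x'>x$; the case $x'<x$ is symmetric. Let $u^*$ be the first of the scales $g,2g,4g,\dots$ at which one of $x_u^\pm$ does not exist. Let $\mathcal U(x,x')=\{g,2g,\dots,u^*\}$. These scales lie in $[1/T,2U]$, so there are $O(\Lambda)$ of them. Where $x_u^+$ exists, write
\[
g_u=x_u^+-x,\qquad D_u=V_{x_u^+}-V_x,\qquad E_u=D_u/g_u .
\]
Note that $x_g^+=x'$, so $E_g=D/g$.

Let $u\in\mathcal U(x,x')$ with $2u<u^*$, and let $F=E_u-E_{2u}$. Then $\SPAN(F)\le3B/u$. Subtract the two instances of~\eqref{eq:id}. Again $\dot PV_x$ cancels, and $(I-P)F=\psi-c$, where $c$ is a constant and
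\[
\psi=\frac{G_{x_u^+}-G_x}{g_u}-\frac{G_{x_{2u}^+}-G_x}{g_{2u}}+\dot PD_u-\dot PD_{2u}.
\]
All gaps are nonnegative, so~\eqref{eq:two2} bounds the mean absolute value of $\psi$:
\[
\nu(|\psi|)\lesssim Z(x,u)+Z(x,2u)+\eta/u+A^2f^2Bu .
\]
Integrating $(I-P)F=\psi-c$ gives $|c|\le\nu(|\psi|)+3\eta/u$. Lemma~\ref{lem:drift} with $e=|\psi|+|c|$ now yields
\[
\|E_u-E_{2u}\|^2\lesssim\frac Bu\Bigl(Z(x,u)+Z(x,2u)+\frac\eta u+A^2f^2Bu\Bigr).
\]
Write $E_g$ as the sum of these differences and a last term. The last term is $E_{u^*/2}$ if $u^*>g$, and $E_g$ itself otherwise. Bound it by~\eqref{eq:top}, recalling that $Z(x,u^*)=B\rho$. We obtain
\[
\frac{\|D\|}g\le C_0\sum_{u\in\mathcal U(x,x')}\Bigl(\frac{\sqrt{B\eta}}u+\sqrt{\frac{BZ(x,u)}u}+AfB\Bigr),
\]
where $C_0$ is an absolute constant that does not depend on $A$. Fix $A=2C_0$. Since $\sum_ug/u\le2$, the first terms contribute at most $A\sqrt{B\eta}$ to $\|D\|$. The other terms do not depend on $\nu$. Therefore
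\begin{equation}\label{eq:chain}
\Delta(x,x')\lesssim|x'-x|\sum_{u\in\mathcal U(x,x')}\Bigl(\sqrt{\frac{BZ(x,u)}u}+fB\Bigr).
\end{equation}

\subsubsection*{Step 3: bounding $Z$ by $\Delta$}
Let $\mathcal D$ be the maximum of $\sum_l[\Delta(y_l,y_{l+1})+\Delta(y_{l+1},y_l)]$ over increasing sequences $(y_l)$ in $\Omega$. It is finite. Put
\[
Y=2B\rho+2f\mathcal D .
\]
Along any increasing sequence, the slope terms in $Z$ telescope. By~\eqref{eq:slope},
\begin{equation}\label{eq:tel}
\sum_lZ(y_{l-1},y_l,y_{l+1})\le Y .
\end{equation}
Since $Z\ge0$, the same bound holds for the sum over any family of triples that lie in disjoint intervals. In particular, $Z(x,u)\le Y$ always.

Divide the line into half-open cells of length $2v$. In each of some cells choose one point $x\in\Omega$ and one scale $u<2v$. We claim that
\begin{equation}\label{eq:cells}
\sum_{\text{cells}}Z(x,u)\le10Y .
\end{equation}
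Treat even and odd cells separately. Within one class, the chosen points are more than $2v$ apart. The first and the last contribute at most $Y$ each. For every other chosen point, $x_u^\pm$ exist and lie between the two adjacent chosen points. Taking every third point splits these triples into three families, each lying in disjoint intervals. So each class contributes at most $5Y$, which proves~\eqref{eq:cells}.

\subsubsection*{Step 4: combining the two bounds}
Sum~\eqref{eq:chain} over the ordered pairs of neighbors in a sequence that attains $\mathcal D$. The terms $fB$ contribute $O(\Lambda fBU)$.

Group the remaining terms by the power of two $v$ with $u\in[v,2v)$. There are $O(\Lambda)$ groups, and each ordered pair has at most one term in each group. Fix $v$. Since $v\le2U$, only $O(U/v)$ cells of length $2v$ meet $\Omega$. Consider the terms whose center $x$ lies in a given cell. They have $|x'-x|\le u<2v$, and the intervals between neighbors do not overlap. So their weights $|x'-x|$ add up to at most $12v$. Let $Z_{\rm cell}$ be the largest $Z(x,u)$ among these terms. By Cauchy--Schwarz and~\eqref{eq:cells}, the group contributes at most
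\[
\sum_{\text{cells}}12v\sqrt{BZ_{\rm cell}/v}\lesssim\sqrt{Bv}\,\sqrt{(U/v)\,Y}=\sqrt{BUY}.
\]
Thus $\mathcal D\lesssim\Lambda\sqrt{BUY}+\Lambda fBU$. Because $f^2U=2\rho$, this gives
\[
Y\lesssim\Lambda\sqrt{B\rho Y}+\Lambda B\rho .
\]
Hence $Y\lesssim B\rho\Lambda^2$, and~\eqref{eq:tel} proves~\eqref{eq:Zsum}.\hfill$\square$

\section{Proof of Lemma~\ref{lem:episode}}\label{app:episode}

Unmarked symbols $P,J,V,G,\gamma,\kappa$ refer to $\theta$, and symbols with a tilde refer to $\tilde\theta$. Put
\[
q=B\bigl(1/\ell+\mu(\beta)\bigr)\in[1/T,\,2Bd].
\]
We must show that $\mu(G)\lesssim d\kappa q$. Lemma~\ref{lem:drift} and~\eqref{eq:first} give the following implication, for every distribution $\xi$, all $\phi,e\ge0$, and every $F$ of span at most $2B$:
\begin{equation}\label{eq:transfer}
(I-\tilde P)F+\phi\le e\quad\Longrightarrow\quad\xi(\phi)\lesssim\xi(e)+B\bigl(\gamma(\xi)+\xi(\beta)\bigr).
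\end{equation}

\subsubsection*{Step 1: consequences of the choice of $\tilde\theta$}
For every $\theta'\in\Theta$, the definition of the gaps gives
\[
(I-P_{\theta'})(V^\beta_{\theta'}-V_{\theta'})+G_{\theta'}+\mathcal I(\theta')=G^\beta_{\theta'}+\beta .
\]
Integrating against $\mu_{\theta'}$ shows that $\mathcal I(\theta')\ge\mu_{\theta'}(\beta)\ge0$. For $\theta'=\tilde\theta$, apply~\eqref{eq:transfer} with $\xi=\mu$ to get $\mu(\tilde G)+\mathcal I(\tilde\theta)\lesssim q$. Since $\mu_\theta(\beta)\le\mathcal I(\theta)\le\mathcal I(\tilde\theta)+1/T$, we conclude that
\begin{equation}\label{eq:cover}
\mu(\tilde G)\lesssim q,\qquad\mu_\theta(\beta)\lesssim q .
\end{equation}
Let $\nu=(\mu+\mu_\theta)/2$ and $\eta=\eta_\theta(\nu)$. Then $\nu(\beta)\lesssim q$ and $\eta\le\mu(G)+q$.

\subsubsection*{Step 2: approximating $\tilde\theta$ by a mixture of neighbors of $\theta$}
For each row $j$, let $a_j$ and $\rho_j$ be the smallest powers of two with
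\[
a_j\ge6dw_j,\qquad\rho_j\ge2\nu(\one_j)+\frac q{dw_j^2}.
\]
They lie in the ranges~\eqref{eq:ranges}. Both $\nu(\one_j)$ and $\mu_\theta(\one_j)$ are at most $\rho_j$, and $\sum_jw_j^2\rho_j\lesssim q$. Below, $j$ always denotes the row of coordinate $k$. With $c_k$ as in Lemma~\ref{lem:pert}(b),
\begin{equation}\label{eq:M}
\sum_k\frac{|c_k|}{a_j}\le\frac12,\qquad M:=\kappa\sum_k|c_k|a_j\rho_j\lesssim d\kappa q .
\end{equation}

Call $k$ regular if $\theta$ is regular for $(k,a_j,\rho_j)$. For such $k$, let $\theta_k\in\Theta$ be the neighbor of $\theta$ on the side given by the sign of $c_k$ (either side if $c_k=0$). Let $g_k\ge a_j$ be its distance from $\theta$. Let $J_k,V_k,G_k$ belong to $\theta_k$, and put $D_k=V_k-V$. Let $U_k,f_k,\Delta_k,Z_k$ be the corresponding values of $U,f,\Delta,Z$ with center $\theta$. By the definition of $\kappa$,
\begin{equation}\label{eq:kap}
Z_k\le\kappa a_j\rho_j\ \text{ and }\ B/U_k\le\kappa\quad(k\text{ regular}),\qquad B\le\kappa a_j\quad(k\text{ irregular}).
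\end{equation}

Set $\alpha_k=|c_k|/g_k$ for regular $k$. By~\eqref{eq:M}, $\sum\alpha_k\le1/2$. Define the convex combinations
\[
\bar J=J+\sum\alpha_k(J_k-J),\qquad\bar V=V+\bar D,\qquad\bar G=G+\sum\alpha_k(G_k-G),
\]
where $\bar D=\sum\alpha_kD_k$. Then $\bar G\ge G/2\ge0$. Since $\alpha_k(P_{\theta_k}-P)=c_k\dot P_k$, we have
\[
\bar G=\bar J+\bar V-r-P\bar V-\sum_{k\ \rm reg}c_k\dot P_kV_k .
\]
Subtract this from the definition of $\tilde G$. With $F=\tilde V-\bar V$, we get
\begin{equation}\label{eq:mix}
\tilde G-\bar G=\tilde J-\bar J+(I-\tilde P)F+\zeta,
\end{equation}
where
\begin{equation}\label{eq:zeta}
\zeta=\sum_{k\ \rm reg}c_k\dot P_kD_k-\sum_{k\ \rm irreg}c_k\dot P_kV-\Bigl(\tilde P-P-\sum_kc_k\dot P_k\Bigr)V-(\tilde P-P)\bar D .
\end{equation}

\subsubsection*{Step 3: reduction to the error $\zeta$}
Let $\omega=\max\{\bar J-\tilde J,0\}$. By~\eqref{eq:mix}, $(I-\tilde P)F+\bar G\le\tilde G+\omega+|\zeta|$. Applying~\eqref{eq:transfer} with $\xi=\mu$ and using~\eqref{eq:cover} gives
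\[
\mu(\bar G)\lesssim q+\omega+\mu(|\zeta|).
\]
If $\omega>0$, then~\eqref{eq:mix} and $\tilde G\ge0$ also give $(I-\tilde P)(-F)+\omega\le\bar G+|\zeta|$. Applying~\eqref{eq:transfer} with $\xi=\mu_\theta$ gives $\omega\lesssim\mu_\theta(\bar G)+\mu_\theta(|\zeta|)+Bq$. By~\eqref{eq:Zdom} and~\eqref{eq:kap},
\[
\mu_\theta(\bar G)=\sum_{k\ \rm reg}|c_k|\frac{\mu_\theta(G_k)}{g_k}\le\sum_{k\ \rm reg}|c_k|Z_k\le M .
\]
Combining these bounds,
\begin{equation}\label{eq:reduce}
\mu(G)\lesssim M+Bq+\nu(|\zeta|).
\end{equation}

\subsubsection*{Step 4: the four terms of $\zeta$}
By~\eqref{eq:Delta} and~\eqref{eq:Zdom}, every regular $k$ satisfies
\begin{equation}\label{eq:Dk}
\|D_k\|_\nu\le\Delta_k+A\sqrt{B\eta}\le Z_k/f_k+A\sqrt{B\eta}.
\end{equation}
We bound the mean absolute value under $\nu$ of each term of~\eqref{eq:zeta}.

For the first term, Lemma~\ref{lem:pert}(a) and~\eqref{eq:Dk} give the bound $M+A\sqrt{\eta}\sum|c_k|f_k\sqrt B$. By Cauchy--Schwarz, \eqref{eq:M} and~\eqref{eq:kap},
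\[
\Bigl(\sum_{k\ \rm reg}|c_k|f_k\sqrt B\Bigr)^2\le\Bigl(\sum_{k\ \rm reg}\frac{|c_k|}{a_j}\Bigr)\Bigl(\sum_{k\ \rm reg}|c_k|a_j\frac{2\rho_jB}{U_k}\Bigr)\le M .
\]
So the first term contributes at most $M+A\sqrt{M\eta}$.

The second term contributes at most $\sum_{k\ \rm irreg}|c_k|B\rho_j\le M$, by~\eqref{eq:kap}. The third contributes $O(Bdq)$, by~\eqref{eq:second}.

The fourth contributes $O(\sqrt q\,\|\bar D\|_\nu+Bq)$, by~\eqref{eq:first}. The choice of $a_j$ and $\rho_j$ ensures that $g_kf_k\ge a_j\sqrt{\rho_j}\ge\sqrt q$. Hence~\eqref{eq:Dk} gives
\[
\sqrt q\,\|\bar D\|_\nu\le\sum_{k\ \rm reg}|c_k|Z_k+A\sqrt{Bq\eta}\le M+A\sqrt{Bq\eta}.
\]

Insert these four bounds into~\eqref{eq:reduce}, and use $M\lesssim d\kappa q$, $B\le\kappa$ and $\eta\le\mu(G)+q$. We obtain
\[
\mu(G)\lesssim d\kappa q+\sqrt{d\kappa q\,\bigl(\mu(G)+q\bigr)},
\]
which implies $\mu(G)\lesssim d\kappa q$.\hfill$\square$

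\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Each arm has states $0$ and $1$ and starts in state $0$. An active arm in state $0$ moves to state $1$ with an unknown probability $p_i$; call such a step a \emph{pull} of arm $i$. All other rows are known and lead to state $0$. An active arm in state $1$ earns reward $1$, and all other rewards are $0$. The $p_i$ are independent and uniform on $[1/4,3/4]$. The two assumptions hold with $L=2$ and $\varepsilon=1/4$.

Fix $\theta$ and let $p^*=\max_ip_i$. Always activating the best arm shows that $J_\theta\ge p^*/(1+p^*)$. Let $n_i$ be the expected number of pulls of arm $i$, and let $W$ be the expected total reward. Every step is either a pull or earns a reward, and every reward follows a successful pull. So $T=W+\sum_in_i$ and $W\le\sum_ip_in_i$. The regret given $\theta$ is therefore at least
\[
\frac{Tp^*}{1+p^*}-W=\frac{p^*\sum_in_i-W}{1+p^*}\ge\frac12\sum_i(p^*-p_i)n_i .
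\]
There are always at least $N=\lfloor T/2\rfloor$ pulls. Let $N_i$ count the pulls of arm $i$ among the first $N$, and let $b_i=\max_{l\ne i}p_l$. Define
\[
\mathcal L_i(\theta)=\begin{cases}(b_i-p_i)\,\EXP_\theta[N_i]&\text{if }p_i\le b_i,\\ (p_i-b_i)\,\EXP_\theta[N-N_i]&\text{if }p_i>b_i.\end{cases}
\]
The regret given $\theta$ is at least $\frac14\sum_i\mathcal L_i(\theta)$.

Fix $i$. With probability at least $(1-\frac1{2n})^{n-1}-(\frac1{2n})^{n-1}\ge\frac14$, the number $b_i$ is at distance at least $1/(4n)$ from both ends of $[1/4,3/4]$. Condition on such values of the other parameters. For $N^{-1/4}\le\delta\le1/(4n)$, let $\theta^\pm$ have $p_i=b_i\pm\delta$, and put $x=\EXP_{\theta^-}[N_i]$.

The relative entropy between the laws of the first $N$ pulls under $\theta^-$ and $\theta^+$ is at most $C\delta^2x$, for an absolute constant $C$~\cite[Lemma~15.1]{ls}. The Bretagnolle--Huber inequality~\cite[Thm.~14.2]{ls} states that $\mathbb P(E)+\mathbb P'(E^c)\ge\frac12e^{-\mathrm{KL}(\mathbb P\|\mathbb P')}$ for every event $E$. With $E=\{N_i\ge N/2\}$, it gives
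\[
\mathcal L_i(\theta^-)+\mathcal L_i(\theta^+)\ge\max\Bigl\{\delta x,\ \frac{\delta N}4e^{-C\delta^2x}\Bigr\}\gtrsim\frac{\log N}\delta .
\]
For the last step, use the first term if $C\delta^2x\ge\frac14\log N$ and the second otherwise. Since $N\ge(4n)^8$, integrating over $\delta$ gives $\EXP[\mathcal L_i(\theta)]\gtrsim\log^2N$. Summing over $i$ completes the proof.\hfill$\square$

\end{document}
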